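# ON THE CONVERSE OF THE TRUNCATION APPROACH TO UNIFORM LAWS OF LARGE NUMBERS: THE ABSOLUTELY REGULAR CASE

Claude

*Autonomous unpublished manuscript*

**Summary.** Uniform laws of large numbers can be recovered from uniform laws for truncated functions. This paper asks for the converse. Truncation can destroy a uniform law, even for 1-dependent Gaussian data. For a countable family with integrable envelope and a stationary absolutely regular process, we show that all truncations satisfy a uniform law if and only if the family satisfies one for i.i.d. data with the same marginal distribution. No mixing rate is needed. If the process also has bivariate densities, every such uniform law survives truncation, and the Vapnik–Chervonenkis entropy condition is necessary and sufficient for classes of sets. A version of the first result holds for heterogeneous processes under moment, mixing-rate, tightness and no-ties conditions. The equivalence with the i.i.d. law fails for a pairwise independent, geometrically α-mixing process.

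*Key words:* Uniform laws of large numbers, truncation, absolute regularity, Glivenko–Cantelli classes.

## 1. INTRODUCTION

A uniform law of large numbers (ULLN) asserts that $n^{-1}\sum_{t=1}^n[q_t(z_t,\theta)-\mathrm Eq_t(z_t,\theta)]$ tends to zero uniformly in $\theta$. Pötscher and Prucha [14, Lemma 1] showed that, under a domination condition, it is enough to prove this for the truncated functions $q_t(z,\theta)1_{K_m}(z)$ along a suitable sequence of sets $K_m$. Their approach rests on the expectation that the truncated problem is the easier one. For i.i.d. data and a time-invariant family with integrable envelope it is never harder, since a ULLN passes to every truncation. For dependent data, for which the approach was designed, this is false. We are thus led to a question that does not seem to have been studied: *which ULLNs survive truncation?*

For i.i.d. data, the families satisfying a ULLN were characterized by Vapnik and Chervonenkis [17], Giné and Zinn [4] and Talagrand [16]. Nobel and Dembo [11] proved that an i.i.d. ULLN carries over to every stationary absolutely regular process with the same marginal distribution; see also Yu [18] and Peškir and Yukich [13]. Less is known about necessary conditions for a given dependent process. Peškir and Weber [12] give necessary and sufficient conditions that are phrased in terms of the dependent sums themselves. Levental [9] treats Harris chains through their regeneration blocks. Adams and Nobel [1] and van Handel [6] study families that satisfy a ULLN for all stationary ergodic processes at once. For a general ergodic process the i.i.d. criteria are not valid (Nobel [10]).

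We show that truncation supplies a converse to the theorem of Nobel and Dembo. Section 2 treats stationary absolutely regular processes and countable families with integrable envelope. There the ULLNs that survive truncation are exactly the i.i.d. ones (Theorem 1). Under a further condition, weaker than the existence of bivariate densities, there are no other ULLNs (Theorem 2). Neither result needs a mixing rate or a Markov property. Section 3 treats heterogeneous processes and time-varying functions under stronger assumptions. Section 4 contains comments on sharpness, and Section 5 shows that α-mixing cannot replace absolute regularity. Proofs are given in the appendices.

## 2. THE STATIONARY CASE

### 2.1. *Framework and a counterexample*

Let $(z_t)$ take values in $Z=\mathbb R^\ell$, let $\Theta$ be countable, and let each $q_t(\cdot,\theta)$ be Borel measurable. (Functions continuous on a separable metric parameter space are covered by passing to a dense subset.) Write $Q_t(z)=q_t(z,\cdot)$, let $\|\cdot\|$ be the supremum norm over $\Theta$, and put $d_t=\|Q_t\|$. Expectations are taken for each $\theta$ separately. Throughout, $(z_t^*)$ is an independent sequence with $z_t^*$ distributed as $z_t$, and the $\epsilon_t$ are independent fair signs, independent of everything else.

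**Definition 1.** The functions $q_t$ satisfy a ULLN for $(z_t)$ if
$$n^{-1}\mathrm E\Big\|\sum_{t=1}^n[Q_t(z_t)-\mathrm EQ_t(z_t)]\Big\|\to0 .$$
If no process is named, $(z_t)$ is meant.

For random elements $U,W$ let $\beta(U,W)=\sup_N|P_{(U,W)}(N)-(P_U\otimes P_W)(N)|$, and put $\beta(k)=\sup_j\beta((z_t)_{t\le j},(z_t)_{t\ge j+k})$. The process is *absolutely regular* if $\beta(k)\to0$. This is implied by φ-mixing and implies α-mixing; see Bradley [3].

**Assumption 1.** $(z_t)_{t\in\mathbb Z}$ is strictly stationary and absolutely regular with marginal distribution $H$. Furthermore $q_t\equiv q$ and $\mathrm Ed(z_0)<\infty$.

For Borel sets $K$ define
$$\Gamma(K)=\lim_n n^{-1}\mathrm E\Big\|\sum_{t=1}^n[(Q1_K)(z_t)-\mathrm E(Q1_K)(z_t)]\Big\|,\qquad R=\lim_n n^{-1}\mathrm E\Big\|\sum_{t=1}^n\epsilon_tQ(z_t)\Big\|.$$
The limits exist by subadditivity. By the subadditive ergodic theorem $\Gamma(K)$ is also the almost sure limit (cf. Steele [15]). Under Assumption 1, Definition 1 is therefore equivalent to the strong ULLN.

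Now let $\xi_t$ be i.i.d. standard normal, $z_t=(\xi_t,\xi_{t-1})$, and
$$q((x,y),\theta)=\cos\theta x-\cos\theta y,\qquad\theta\in\mathbb N .$$
The sums telescope, so a ULLN holds. Take $K_m=[-m,m]^2$, $I_t=1(|\xi_t|\le m)$ and $p_m=\mathrm EI_t$. The truncated functions have mean zero. Up to two bounded terms, their sum is $\sum_{t<n}\cos(\theta\xi_t)I_t(I_{t-1}-I_{t+1})$. By Kronecker's theorem the vectors $(\cos\theta\xi_t)_{t<n}$, $\theta\in\mathbb N$, are a.s. dense in $[-1,1]^{n-1}$. Hence
$$\Gamma(K_m)=\mathrm E[I_1|I_0-I_2|]=2p_m^2(1-p_m)>0\quad\text{for every }m .$$

### 2.2. *The uniform laws that survive truncation*

Call $x_0\in Z$ a *separating centre* if $P(z_0\ne z_k,\ |z_0-x_0|=|z_k-x_0|)=0$ for all $k$. By Fubini's theorem, Lebesgue almost every point is one.

**Theorem 1.** *Let Assumption 1 hold and let $x_0$ be a separating centre. Then*
$$R\le2\sup_K\Gamma(K),\tag{1}$$
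*and the following are equivalent:*

*(a) $q1_K$ satisfies a ULLN for every Borel set $K$.*

*(b) For every sequence of Borel sets $K_m\uparrow Z$, at least one $q1_{K_m}$ satisfies a ULLN.*

*(c) $q1_K$ satisfies a ULLN for every closed ball $K$ centred at $x_0$.*

*(d) $R=0$.*

*(e) $q$ satisfies a ULLN for the i.i.d. process $(z_t^*)$.*

**Remark 1.** (i) The implication (e)⇒(a) is essentially the theorem of [11]. The new part is the converse. It shows that a ULLN which owes anything to dependence is destroyed by every member of some exhausting sequence of truncations.

(ii) For fixed $n$, a sufficiently irregular set $K$ imitates random signs. In (1), however, $K$ is fixed before $n\to\infty$. The proof deals with this by passing to independent blocks and drawing a new set for each block from a finite list.

### 2.3. *Processes for which truncation is harmless*

For $k\neq0$ choose an $H\otimes H$-null Borel set $N_k$ that carries the singular part of the law of $(z_0,z_k)$. Say that $z_t$ is *linked* to $z_s$ if $z_t\ne z_s$ and $(z_s,z_t)\in N_{t-s}$. In the counterexample, every observation is linked to its two neighbours.

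**Assumption 2.** $P(\text{no observation is linked to }z_0\mid z_0)>0$ a.s.

**Remark 2.** (Sufficient conditions for Assumption 2) Each of the following conditions implies the next, and the last implies Assumption 2; cf. (T4) in Appendix A.

(I) For every $k\ne0$, the law of $(z_0,z_k)$ has a density with respect to a product of σ-finite measures.

(II) The same holds for the restriction of that law to $\{(x,y):x\neq y\}$. This allows repeated observations.

(III) Given $z_0$, the expected number of observations linked to $z_0$ is a.s. less than one.

None of these requires densities in dimension three or higher.

**Theorem 2.** *Let Assumptions 1 and 2 hold. Then $q$ satisfies a ULLN if and only if (a)–(e) of Theorem 1 hold.*

**Corollary 1.** *Let Assumption 1 hold, let $q$ take only the values 0 and 1, and let $\Delta_n$ be the number of distinct vectors $(q(z_t,\theta))_{1\le t\le n}$. Then $n^{-1}\mathrm E\log\Delta_n\to0$ if and only if all truncations satisfy a ULLN. If Assumption 2 also holds, this is equivalent to the ULLN for $q$ itself.*

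For Gaussian processes, condition (I) is necessary as well.

**Corollary 2.** *Let $(z_t)$ be a centred, stationary, absolutely regular Gaussian process, and let $z_0$ have a nonsingular covariance matrix. Then every ULLN for a bounded time-invariant $q$ survives all truncations if and only if $(z_0,z_k)$ has a nonsingular covariance matrix for every $k\ge1$.*

## 3. HETEROGENEOUS PROCESSES

We now let $q_t$ and the distribution of $z_t$ vary with $t\in\mathbb N$, as in [14]. Let $(z_t')$ be an independent copy of the process $(z_t)$.

**Assumption 3.**

(a) For some $p\in(1,\infty)$, we have $C=\sup_t(\mathrm Ed_t(z_t)^p)^{1/p}<\infty$ and $\sum_k\beta(k)^{1-1/p}<\infty$.

(b) $\lim_{r\to\infty}\limsup_n n^{-1}\sum_{t=1}^nP(|z_t|>r)=0$.

(c) For every $k\geq1$,
$$\lim_{\delta\to0}\limsup_n n^{-1}\sum_{t=1}^n\big[P(|z_t-z_{t+k}|\le\delta)+P(|z_t-z_t'|\le\delta)\big]=0 .$$

Part (b) is the tightness condition (IV) of [14] for balls. Part (c) excludes asymptotic ties and atoms. The ULLNs in this section are in mean, as in Definition 1. Under (a) this is equivalent to convergence in probability.

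**Theorem 3.** *Under Assumption 3 the following are equivalent:*

*(a) $q_t1_K$ satisfies a ULLN for every bounded half-open cube $K$.*

*(b) $n^{-1}\mathrm E\|\sum_{t=1}^n\epsilon_tQ_t(z_t^*)\|\to0$.*

*(c) For every sequence of Borel sets $K_t$, the functions $q_t1_{K_t}$ satisfy a ULLN for every absolutely regular process with the same one-dimensional distributions as $(z_t)$.*

## 4. ADDITIONAL COMMENTS

(i) *The constant in (1) is best possible.* Let $m$ be even. Concatenate independent cycles, each of which is with equal probability the single value $-1$ or a string $(u,1+u,\dots,m-1+u)$ with $u$ uniform on $[0,1)$. The stationary version is an aperiodic Doeblin chain, hence absolutely regular. Strings occur at rate $1/(m+1)$.

Let $\Sigma$ be the set of sign vectors $(\sigma_0,\dots,\sigma_{m-1})$ with sum zero. For $\theta\in\mathbb N$, read the $\theta$-th digit of $u$ in base $|\Sigma|$ as an element $\sigma^\theta(u)$ of $\Sigma$. Put $q(i+u,\theta)=\sigma_i^\theta(u)$, and $q=0$ outside $[0,m)$. Then $\Gamma(Z)=0$.

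A truncated sum over a string is at most $m/2$ in modulus. Moreover $\mathrm E(q1_K)(z_0,\theta)\to0$ as $\theta\to\infty$, by Bessel's inequality. Since finitely many $\theta$ do not affect $\Gamma$, we get $\Gamma(K)\le m/(2m+2)$. On the other hand, for finitely many strings every combination of digits a.s. occurs for some $\theta$. Hence
$$R=\frac{m-\mathrm E|\epsilon_1+\dots+\epsilon_m|}{m+1}\ge\frac{m-\sqrt m}{m+1}.$$
Now let $m\to\infty$. The case $m=2$ also shows that "less than one" in (III) cannot be weakened to "at most one".

(ii) Under Assumption 1, Wald's classical argument gives a ULLN for every truncation if $\Theta$ is compact and $q$ is continuous in $\theta$. With time-varying functions, continuity and compactness give no such protection. In the counterexample of Section 2.1 take $\Theta=[0,1]$, $a_t(\theta)=\cos(2\pi4^t\theta)$ and $q_t=a_t(\theta)\sin x-a_{t-1}(\theta)\sin y$. The sums telescope. By nested intervals, for any signs $\sigma_t$ there is a $\theta$ with $\sigma_ta_t(\theta)\ge1/2$ for all $t$. So truncation to $[-m,m]^2$ again destroys the ULLN.

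(iii) Assumption 3(c) cannot be dropped. Let $z_{2t-1}=z_{2t}$ be i.i.d. uniform on $[0,1]$ and $q_t(z,\theta)=(-1)^t\cos2\pi\theta z$, $\theta\in\mathbb N$. Then (a) of Theorem 3 holds, while (b) and (c) fail.

(iv) We do not claim that Assumption 2 is necessary outside the Gaussian case, or that the mixing rate in Theorem 3 is optimal.

## 5. EXAMPLE

The ULLNs in [14] treat φ-mixing and α-mixing processes alike. For our question the two differ. Let $(z_0,z_{-1})$ be uniform on $[0,1)^2$, let $c_t$ be i.i.d. uniform on $\{2,5\}$ and independent of that pair, and put
$$z_t=c_tz_{t-1}+z_{t-2}\pmod 1 .\tag{2}$$

**Theorem 4.** *The process (2) is stationary and pairwise independent, and its α-mixing coefficients satisfy $\alpha(k)\le k2^{-k/2}$. There is a countable family of indicator functions all of whose truncations satisfy a ULLN for $(z_t)$, but which satisfies no ULLN for $(z_t^*)$.*

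Thus Theorems 1 and 2 both become false if absolute regularity is replaced by geometric α-mixing.

## APPENDIX A

We use four standard facts. For (T1) and (T2) see [8, Theorem 4.4 and Lemma 6.3], and for (T3) see Berbee [2, Chapter 4].

**(T1)** For fixed $x_i$ and $|a_i|\le1$, we have $\mathrm E\|\sum a_i\epsilon_ix_i\|\le\mathrm E\|\sum\epsilon_ix_i\|$.

**(T2)** For independent $Y_i$, we have $\mathrm E\|\sum(Y_i-\mathrm EY_i)\|\le2\mathrm E\|\sum\epsilon_iY_i\|$. If they are centred, then also $\mathrm E\|\sum\epsilon_iY_i\|\le2\mathrm E\|\sum Y_i\|$.

**(T3)** Given random vectors $U,W$, on an enlarged probability space there is a $W^*$, distributed as $W$ and independent of $U$, with $P(W\ne W^*)=\beta(U,W)$. By iteration, blocks of $(z_t)$ at mutual distance at least $k$ can be coupled with independent blocks having the same laws, each differing from the original with probability at most $\beta(k)$.

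**(T4)** A finite measure with a density relative to a product of two σ-finite measures is absolutely continuous relative to the product of its own marginals. (It is carried by the rectangle on which both marginal densities are positive.)

For a random function $Y$ on $\Theta$ with $\mathrm E\|Y\|<\infty$ and i.i.d. copies $Y_i$, put
$$D(Y)=\lim_n n^{-1}\mathrm E\Big\|\sum_{i=1}^n(Y_i-\mathrm EY)\Big\|.$$
Statement (e) of Theorem 1 reads $D(Q(z_0))=0$.

**Lemma A1.**

*(a) $D$ is a seminorm and $D(Y)\le2\mathrm E\|Y\|$. If $Y$ takes finitely many values, then $D(Y)=0$.*

*(b) $D(\mathrm E[Y|U])\le D(Y)$.*

*(c) $D(Y_1+\dots+Y_m)=mD(Y)$ for i.i.d. copies.*

*(d) If $\xi$ takes finitely many values, then $D(Y)\le\sum_aP(\xi=a)D_a$, where $D_a$ is $D(Y)$ computed under $P(\cdot\mid\xi=a)$.*

*(e) $D(Y)\le2D(\epsilon_1Y)$. Moreover $D(aY)\le2D(Y)$ for every real random variable $a$ with $|a|\le1$.*

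*Proof.* Parts (a)–(c) follow from the triangle inequality, the scalar law of large numbers, Jensen's inequality and the definition.

For (d), part (a) allows us to replace $Y$ by $Y-\mathrm E[Y|\xi]$. Condition on $\xi_1,\dots,\xi_n$, and let $n_a$ count the occurrences of $a$. The conditional expected norm of the sum is at most $\sum_a\varphi_a(n_a)$, where $\varphi_a(j)$ is the expected norm of a sum of $j$ independent copies under $P(\cdot\mid\xi=a)$. The ratio $\varphi_a(j)/j$ is bounded and tends to $D_a$, and $n_a/n\to P(\xi=a)$ a.s. Bounded convergence gives (d).

The first part of (e) is (T2). By (T2), (T1) and (d) in turn, $D(aY)\le2D(\epsilon_1aY)\le2D(\epsilon_1Y)\le2D(Y)$. ∎

Assumption 1 is in force until Lemma A4. Put
$$\tau(p)=\inf_{c>0}\{cp+\mathrm E[d(z_0)1(d(z_0)>c)]\},$$
so that $\tau(p)\downarrow0$ as $p\downarrow0$. If variables $x_t$ have law $H$ and finitely many events $B_t$ have average probability at most $p$, then the average of $\mathrm E[d(x_t)1_{B_t}]$ is at most $\tau(p)$. For bounded Borel $g$, define $\Gamma(g)$ as $\Gamma(K)$ with $g$ in place of $1_K$. This is a seminorm, and $\Gamma(g)\le2\mathrm E|g(z_0)|d(z_0)$.

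The next lemma is the familiar blocking argument, cf. [11, 18]. What matters here is that the error does not depend on $g$.

**Lemma A2.** *There are numbers $\eta_M\to0$ such that, for all $M\ge2$ and all Borel $g$ with $|g|\le1$,*
$$\Big|\Gamma(g)-M^{-1}D\Big(\sum_{t=1}^Mg(z_t)Q(z_t)\Big)\Big|\le\eta_M,\qquad\Big|R-M^{-1}D\Big(\sum_{t=1}^M\epsilon_tQ(z_t)\Big)\Big|\le\eta_M .$$

*Proof.* Cut time into blocks of length $M$ and put $k=\lfloor\sqrt M\rfloor$. Apply (T3) to the first $M-k$ observations of each block. Complete each coupled piece to a full block by independent randomization. This gives a process $(\tilde z_t)$ with i.i.d. blocks distributed as $(z_1,\dots,z_M)$. On each block, the average of $P(z_t\neq\tilde z_t)$ is at most $k/M+\beta(k)$. Corresponding summands have equal means and differ in norm by at most $(d(z_t)+d(\tilde z_t))1(z_t\ne\tilde z_t)$. Hence $\eta_M=2\tau(k/M+\beta(k))$ will do. ∎

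**Proof of Theorem 1.** Let $\pi_j$ be the finite partition of $Z$ generated by the closed balls with centre $x_0$ and radii $i2^{-j}$, $1\le i\le j2^j$. Let $\mathcal G_j$ be the finite set of $\pm1$-valued functions that are constant on its cells. Put $\gamma=\sup_j\max_{g\in\mathcal G_j}\Gamma(g)$. We show that
$$R\le\gamma.\tag{A.1}$$

Fix $M$. Let $G$ be uniform on $\mathcal G_j$ and independent of the data. Lemma A1(d), with $\xi=G$, and Lemma A2 give
$$D\Big(\sum_{t=1}^MG(z_t)Q(z_t)\Big)\le M(\gamma+\eta_M).$$
Let $\iota_j(t)$ be the first index $s\ge1$ for which $z_s$ lies in the same cell as $z_t$, and let $\iota(t)$ be the first with $z_s=z_t$. Given the data, $(G(z_t))_{t\le M}$ is distributed as $(\epsilon_{\iota_j(t)})_{t\le M}$. Since $x_0$ is separating, a.s. $\iota_j(t)=\iota(t)$ for all $t\le M$ and all large $j$. Lemma A1(a) and dominated convergence yield
$$D\Big(\sum_{s=1}^M\epsilon_sm_sQ(z_s)\Big)\le M(\gamma+\eta_M),\qquad m_s=\#\{t\le M:\iota(t)=s\}.$$

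Let $\epsilon_t'$ be further independent signs and put $m_s'=\sum_{t:\iota(t)=s}\epsilon_t'$. As $|m_s'|\le m_s$, a conditional application of (T1) shows that the bound persists with $m_s'$ in place of $m_s$. The new sum equals $\sum_t\epsilon_{\iota(t)}\epsilon_t'Q(z_t)$, which is distributed as $\sum_t\epsilon_tQ(z_t)$. Lemma A2 now gives $R\le\gamma+2\eta_M$, and (A.1) follows.

Each $g\in\mathcal G_j$ has the form $1_K-1_{Z\setminus K}$, so (A.1) implies (1). Clearly (a) implies (b) and (c).

(c)⇒(d). Letting the radius grow gives $\Gamma(Z)=0$. Each $g\in\mathcal G_j$ is a linear combination of $1$ and indicators of balls centred at $x_0$. Hence $\gamma=0$.

(d)⇒(e). Use (T1) to discard all terms except those at multiples of $L$, and then apply (T3). This gives $D(\epsilon_1Q(z_0))\le LR+2\tau(\beta(L))$. Let $L\to\infty$ and use Lemma A1(e).

(e)⇒(a). By Lemma A1(e), $D((Q1_K)(z_0))=0$. Applying (T3) to each residue class modulo $L$ gives $\Gamma(K)\le2\tau(\beta(L))$ for every $L$.

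(b)⇒(a). The choice $K_m\equiv Z$ gives $\Gamma(Z)=0$. Suppose $\Gamma(B)>0$. By continuity we may take $B$ bounded. Repeated bisection gives nested half-open cubes $C_m$ whose closures shrink to a point $x$ and which satisfy $\Gamma(B\cap C_m)>0$. The ergodic theorem gives $\Gamma(\{x\})=0$. Hence the sets $B_m=(B\cap C_m)\setminus\{x\}$ decrease to $\emptyset$ and satisfy $\Gamma(B_m)>0$. Then $K_m=Z\setminus B_m\uparrow Z$ and $\Gamma(K_m)=\Gamma(B_m)>0$ for all $m$, contrary to (b). ∎

**Lemma A3.** *Let $U$ be a random element of a Polish space and $B$ an event. Suppose the measure $P(B\cap\{(U,z_t)\in\cdot\})$ has a density with respect to $\lambda\otimes H$ for some finite measure $\lambda$. Then $D(\mathrm E[1_BQ(z_t)|U])=0$.*

*Proof.* By (T4) the measure has a density $f$ with respect to $P_U\otimes H$. Thus
$$\mathrm E[1_BQ(z_t)|U]=\int f(U,x)Q(x)H(\mathrm dx).$$
The function $f$ is integrable for the finite measure $P_U\otimes(d\cdot H)$. Approximate it in that $L_1$ space by linear combinations of indicators of rectangles. This approximates the conditional expectation, in the norm $\mathrm E\|\cdot\|$, by random functions with finitely many values. Apply Lemma A1(a). ∎

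For a finite set $I\subset\mathbb Z$ let $P_I$ be the law of $z_I=(z_t)_{t\in I}$. For disjoint $I,J$, say that an event $B$ *splits* $(I,J)$ if
$$P(B\cap\{(z_I,z_J)\in\cdot\})\ll P_I\otimes P_J .$$
This relation is symmetric, is trivially true if $I$ or $J$ is empty, and passes to subevents and subsets. It has two further properties.

**(S1)** *If $\min J-\max I\ge k$, some event of probability at least $1-\beta(k)$ splits $(I,J)$.* Indeed, a $P_I\otimes P_J$-null set carrying the singular part of the joint law has joint probability at most $\beta(k)$.

**(S2)** *If $B$ splits $(I,J)$ and $(I\cup J,J')$, then it splits $(I,J\cup J')$.* Let $\nu=P(B\cap\{(z_I,z_J,z_{J'})\in\cdot\})$, with marginal $\nu'$ on the first two factors. By (T4), $\nu\ll\nu'\otimes P_{J'}$, and by assumption $\nu'\ll P_I\otimes P_J$. So $\nu\ll P_I\otimes(P_J\otimes P_{J'})$. Apply (T4) again.

**Proof of Theorem 2.** Statement (a) includes the ULLN for $q$. Conversely, assume $\Gamma(Z)=0$. We prove (e) by conditioning on a random set of observations, chosen so that every other observation either repeats one of them or has a conditional density.

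*Step 1.* Fix $k,m\ge1$ and put $M=3km$ and $S=\{k,4k,\dots,(3m-2)k\}$. The windows $W_s=\{t:|t-s|<k\}$, $s\in S$, lie in $[1,M]$ and are at mutual distance at least $k$. Let $F_s$ be the event that no observation in $W_s$ is linked to $z_s$. By (S1) there is an event $G_s$ of probability at least $1-2\beta(k)$ that splits both
$$([1,s-k],[s,M])\quad\text{and}\quad([1,s],[s+k,M]).$$

Fix $1\le j<2k$. Let $A$ be the random set of those $s\in S$ for which $F_s\cap G_s$ occurs and exactly $j$ indices $t\in W_s$ have $z_t=z_s$. Let $B_t$ be the event that there is no $s\in A$ with $t\in W_s$ and $z_t=z_s$. Then
$$\sum_{t=1}^MQ(z_t)=j\sum_{s\in A}Q(z_s)+\sum_{t=1}^M1_{B_t}Q(z_t).\tag{A.2}$$

*Step 2.* Fix $a\subseteq S$ and $t\in[1,M]$, and put $B=B_t\cap\{A=a\}$. This event is empty if $t\in a$. We claim that otherwise it splits $(\{t\},a)$.

First, $B$ splits $(\{t\},\{s\})$ for each $s\in a$. If $|t-s|\ge k$, this holds because $B\subseteq G_s$. If $|t-s|<k$, then on $B$ we have $z_t\ne z_s$ and $F_s$ occurs, so $(z_s,z_t)\notin N_{t-s}$.

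Let $a^-$ and $a^+$ be the parts of $a$ below and above $t$. At least one of them is empty or at distance at least $k$ from $t$. By symmetry suppose it is $a^+$.

If $a^-\ne\emptyset$, let $s=\max a^-$. As $B\subseteq G_s$, the event $B$ splits $(\{t,s\},a^-\setminus\{s\})$. By (S2) it splits $(\{t\},a^-)$. If $a^+\ne\emptyset$, then $B\subseteq G_{\min a^+}$, so $B$ splits $(\{t\}\cup a^-,a^+)$. Another application of (S2) proves the claim.

*Step 3.* Condition (A.2) on $U=(A,z_A)$. By Step 2, Lemma A3 applies to each term of the last sum, with $\lambda=\sum_a\delta_a\otimes P_a$. Lemma A1(a), (b) and Lemma A2 therefore give
$$D\Big(\sum_{s\in A}Q(z_s)\Big)\le D\Big(\sum_{t=1}^MQ(z_t)\Big)\le M\eta_M .$$
Summing over $j$ yields $D(\sum_{s\in S}1_{F_s\cap G_s}Q(z_s))\le2kM\eta_M$.

Removing the events $G_s$ changes the left side by at most $2m\tau(2\beta(k))$. Making the windows independent by (T3) then changes it by at most $4m\tau(\beta(k))$. Let $F^{(k)}$ be the event that no $z_t$ with $|t|<k$ is linked to $z_0$. By Lemma A1(c) and stationarity,
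$$D(1_{F^{(k)}}Q(z_0))\le6k^2\eta_M+6\tau(2\beta(k)).$$

Let $m\to\infty$ and then $k\to\infty$. We obtain $D(1_FQ(z_0))=0$ for $F=\bigcap_kF^{(k)}$. With $\rho=P(F|z_0)$, Lemma A1(b) gives $D(\rho Q(z_0))=0$. Lemma A1(e), applied with the multiplier $\delta1(\rho>\delta)/\rho$, gives $D(1(\rho>\delta)Q(z_0))=0$ for every $\delta>0$. Since $\rho>0$ a.s., letting $\delta\to0$ proves (e). ∎

**Proof of Corollary 1.** Given the data, let $v$ be the largest number of coordinates on which the vectors $(q(z_t,\theta))_{1\le t\le n}$ realize all zero-one patterns. By (T1) and the standard maximal inequality for finitely many Rademacher sums,
$$v/2\le\mathrm E_\epsilon\Big\|\sum_{t=1}^n\epsilon_tQ(z_t)\Big\|\le\sqrt{2n\log(2\Delta_n)} .$$
Sauer's lemma gives $\log\Delta_n\le v\log(en/v)$, read as zero if $v=0$. By Jensen's inequality, $R=0$ if and only if $n^{-1}\mathrm E\log\Delta_n\to0$. Apply Theorems 1 and 2. ∎

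**Proof of Corollary 2.** Sufficiency follows from Theorem 2. If some pair has a singular covariance matrix, then $a'z_0=b'z_k$ a.s. for nonzero vectors $a,b$. If these were proportional, comparing variances would give $b=\pm a$. Then $|a'z_0|=|a'z_{jk}|$ for all $j$, contradicting absolute regularity. So $a$ and $b$ are linearly independent.

The functions $q(z,\theta)=\cos(\theta a'z)-\cos(\theta b'z)$, $\theta\in\mathbb N$, have mean zero and telescoping sums, so they satisfy a ULLN. The $2n$ variables $a'z_t^*,b'z_t^*$, $t\le n$, have a joint density. Kronecker's theorem therefore gives $\|\sum_{t=1}^nQ(z_t^*)\|=2n$ a.s. By Theorem 1, some truncation satisfies no ULLN. ∎

**Lemma A4.** *Let $U,W$ be random vectors, and let $Y$ and $U_0$ be functions of $U$, with $(\mathrm E\|Y\|^p)^{1/p}\le C$. Then*
$$\mathrm E\big\|\mathrm E[Y|U_0,W]-\mathrm E[Y|U_0]\big\|\le4C\beta(U,W)^{1-1/p}.$$

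*Proof.* By monotone convergence we may take $\Theta$ finite. Put $Y'=Y-\mathrm E[Y|U_0]$. The left side equals $\mathrm E[\hat\sigma Y'(\hat\theta)]$ for a sign $\hat\sigma$ and an index $\hat\theta$ that are measurable functions of $(U_0,W)$. If $W$ is replaced in these functions by $W^*$ from (T3), the expectation becomes zero. The change is at most $2\mathrm E[\|Y'\|1(W\ne W^*)]$. Apply Hölder's inequality. ∎

**Proof of Theorem 3.** Trivially (c) implies (a).

(b)⇒(c). Let $\tilde\beta$ be the mixing coefficients of the process in question. Apply (T3), (T2) and (T1) to each residue class modulo $L$. The expression in Definition 1 is then at most
$$2Ln^{-1}\mathrm E\Big\|\sum_{t=1}^n\epsilon_tQ_t(z_t^*)\Big\|+2C\tilde\beta(L)^{1-1/p}.$$
Let $n\to\infty$ and then $L\to\infty$.

(a)⇒(b). Put $b_k=\beta(k)^{1-1/p}$ and $e_J=8C\sum_{k>J}b_k$. Since $(b_k)$ is monotone and summable, $kb_k\to0$.

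Cover the ball $\{|z|\le r\}$ by finitely many disjoint half-open cubes of diameter at most $\delta$. Let $\mathcal G$ be the finite set of functions that equal a constant $\pm1$ on each cube and vanish elsewhere. Fix $g\in\mathcal G$. Let $Y_t$ be $g(z_t)Q_t(z_t)$ minus its mean, with $Y_t=0$ for $t\le0$. By (a), $\mathrm E\|\sum_{t=1}^nY_t\|=o(n)$. Following Hájek's projection method [5], define
$$V_s^g(x)=\sum_{|k|\le J}\mathrm E[Y_{s+k}\mid z_s=x].$$

Let $L\ge J$, and let $S$ consist of the indices in $[1,n]$ that lie in one residue class modulo $2L+1$. The windows $[s-L,s+L]$, $s\in S$, tile $[1,n]$ up to a bounded number of indices. Condition the sum of the $Y_t$ over these windows on $z_S$. The result has expected norm $o(n)$. We modify it three times, and bound the cost in expected norm for each $s\in S$.

1. Replace $\mathrm E[Y_t|z_S]$ by $\mathrm E[Y_t|z_s]$ for $|t-s|\le L$. With $U=(z_s,z_t)$ and $W=z_{S\setminus\{s\}}$ we have $\beta(U,W)\le3\beta(L)$. Indeed, separating $U$ from the parts of $W$ on either side costs $2\beta(L)$, and rejoining those parts costs $\beta(L)$. By Lemma A4 the cost of the replacement is at most $12C(2L+1)b_L$.

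2. Discard the terms with $|t-s|>J$. By Lemma A4, with $U=z_t$, $W=z_s$ and $U_0$ constant, the cost is at most $e_J$.

3. Replace $(z_s)_{s\in S}$ by independent variables. By (T3) and Hölder's inequality the cost is at most $4C(2J+1)b_L$.

Consequently
$$\mathrm E\Big\|\sum_{s\in S}V_s^g(z_s^*)\Big\|\le o(n)+|S|\,[e_J+16C(2L+1)b_L].$$
The summands are independent and centred. Insert signs by (T2), sum over the residue classes, and let $n\to\infty$ and then $L\to\infty$. This gives
$$\limsup_n n^{-1}\mathrm E\Big\|\sum_{s=1}^n\epsilon_sV_s^g(z_s^*)\Big\|\le2e_J.\tag{A.3}$$
By (T1) and the triangle inequality, (A.3) also holds for $V_s(x)=|\mathcal G|^{-1}\sum_gg(x)V_s^g(x)$.

Write $x\sim y$ if $x$ and $y$ lie in a common cube. The average of $g(x)g(y)$ over $\mathcal G$ is $1(x\sim y)$. Hence, for $s>J$,
$$V_s(z_s)=\sum_{|t-s|\le J}\mathrm E\big[1(z_t\sim z_s)Q_t(z_t)-1(z_t'\sim z_s)Q_t(z_t')\,\big|\,z_s\big].$$
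For $t=s$ the first term equals $Q_s(z_s)$ whenever $|z_s|\le r$. Also, $P(z_t'\sim z_s)$ is at most the largest probability that $z_s$ gives to one cube, and so at most $P(|z_s-z_s'|\le\delta)^{1/2}$. With $\kappa=1-1/p$, Hölder's inequality bounds $\mathrm E\|V_s(z_s)-Q_s(z_s)\|$ by
$$C\Big[P(|z_s|>r)^\kappa+\sum_{0<|t-s|\le J}P(|z_t-z_s|\le\delta)^\kappa+(2J+1)P(|z_s-z_s'|\le\delta)^{\kappa/2}\Big].$$
By Jensen's inequality and Assumption 3(b), (c), the upper limit of the Cesàro means of this bound tends to zero as $r\to\infty$ and $\delta\to0$. Thus (A.3) holds with $Q_s$ in place of $V_s^g$. Letting $J\to\infty$ gives (b). ∎

## APPENDIX B

**Proof of Theorem 4.** The map $(x,y)\mapsto(cx+y,x)$ preserves Lebesgue measure on the torus, so $w_t=(z_t,z_{t-1})$ is a stationary Markov chain. Given the $c_t$, for $k\ge1$ we have $z_k=az_0+bz_{-1}\pmod1$ with integers $a$ and $b\ge1$. Hence $z_k$ is independent of $z_0$. (This source of pairwise independence is classical; cf. Joffe [7].)

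*Mixing.* We use the classical ping-pong argument. The Fourier basis identifies the centred square-integrable functions with $\ell_2(\mathbb Z^2\setminus\{0\})$. There the transition operator is $T=(T_2+T_5)/2$, where $T_c$ is induced by the bijection $(m,n)\mapsto(cm+n,m)$.

Let $\mathcal U=\{(m,n)\neq0:|m|\ge|n|\}$ and $\mathcal V=\{(m,n):|m|<|n|\}$. On $T_c\mathcal U$ the ratio of the first coordinate to the second lies in $[c-1,c+1]$. So $T_2\mathcal U$ and $T_5\mathcal U$ are disjoint subsets of $\mathcal U$. On $T_c^{-1}\mathcal V$ we have $-n/m\in(c-1,c+1)$. So $T_2^{-1}\mathcal V$ and $T_5^{-1}\mathcal V$ are disjoint subsets of $\mathcal V$.

Thus $T$ is block triangular, with diagonal blocks of norm $2^{-1/2}$ and an off-diagonal block of norm at most one. It follows that
$$\|T^k\|\le2^{-k/2}+k2^{-(k-1)/2}\le3k2^{-k/2}.$$
By the Markov property, $\alpha(k)\le\|T^k\|/4$.

*The family.* Any $j$ consecutive observations are, modulo one, integer combinations of two numbers, with coefficients from a finite set depending only on $j$. Any three vectors in $\mathbb Z^2$ are linearly dependent. Hence there are increasing integers $h_j$ such that any three of $j$ consecutive observations lie in the closed null set
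$$\mathcal N_j=\{x\in[0,1]^3:\ a'x\in\mathbb Z\text{ for some }a\in\mathbb Z^3\text{ with }0<\max_i|a_i|\le h_j\}.$$

Divide $[0,1)$ into $m_j\ge j^2$ equal intervals. Let $\mathcal C_j$ consist of the unions of at most $j$ of these intervals such that no three distinct ones have a product meeting $\mathcal N_j$. Our family consists of the indicators of the sets in $\bigcup_j\mathcal C_j$.

Almost surely, all triples of distinct members of $z_1^*,\dots,z_j^*$ lie at positive distance from $\mathcal N_j$. We may therefore choose $m_j$ so large that, with probability at least $1/2$, some $C\in\mathcal C_j$ contains all these points. Such a set has empirical frequency one and measure at most $1/j$. So the ULLN fails for $(z_t^*)$.

*Truncations.* Fix a Borel set $K$ and an integer $J$. The finitely many sets in $\bigcup_{j<J}\mathcal C_j$ contribute nothing to $\Gamma(K)$, by the ergodic theorem.

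Let $C\in\mathcal C_j$ with $j\ge J$. Among $J$ consecutive observations, those in $C$ occupy at most two of its intervals. Their number is thus at most $2N$, where $N$ is the largest number of these $J$ observations in any interval of length $J^{-2}$. This bound does not depend on $C$ or $j$.

Counting close pairs and using pairwise independence gives $\mathrm EN(N-1)\le2J(J-1)J^{-2}\le2$. Since $N\le1+N(N-1)/2$, it follows that $\mathrm EN\le2$. Cutting the sample into blocks of length $J$, and recalling that $C$ has measure at most $1/J$, we obtain $\Gamma(K)\le4/J+1/J$. Let $J\to\infty$. ∎
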